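\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}

\title{Sharp Growth Conditions for the Solution Existence of Finite Horizon Optimal Economic Growth Problems with Concave Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huong proved that the one-sector finite horizon growth problem with continuous data and concave utility has a solution if per capita production grows at most linearly. We replace linear growth by the divergence of an integral built from the Keynes--Ramsey saving rule. This condition can hold even when capital can be driven to infinity in finite time. For every concave utility, it yields an exact description of the positive, continuous, nondecreasing upper bounds on net production that guarantee existence for all initial capitals. If production is nondecreasing and the utility satisfies a mild tail condition, it is necessary and sufficient for existence for all initial capitals. For the production functions $Ak^\alpha$, $\alpha>0$, and the utilities $c^\beta$, $0<\beta\le1$, existence is decided for all parameter values, including the case where the horizon equals the blow-up time.
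\end{abstract}

\section{Introduction}

The question of how an economy should divide its output between consumption and saving goes back to Ramsey~\cite{Ramsey}, and its standard formulation is due to Cass~\cite{Cass} and Koopmans~\cite{Koopmans}. The data are a \textit{per capita production function} $\phi$, a \textit{utility function} $\omega$, a growth rate $\sigma$ of labor, and a discount rate $\lambda$. Before optimality conditions are applied, one needs to know that an optimal plan exists.

For infinite horizons, existence theorems can be found in \cite{Balder,dAlbis}. For finite horizons, Huong \cite[Theorem~3.1]{Huong} deduced from Filippov's theorem \cite[Theorem~9.3.i]{Cesari} that a global solution exists if $\phi$ and $\omega$ are continuous, $\omega$ is concave, and
\begin{equation}\label{linear}
\limsup_{k\to\infty}\phi(k)/k<\infty .
\end{equation}
That theorem is the closest earlier result to ours. The subsequent papers \cite{HYY,HKY} compute optimal processes for linear production. The recent existence theorem of Coron, Deng, and Zhang~\cite{CDZ} dispenses with convexity, but its dynamics are globally Lipschitz in the state.

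Condition \eqref{linear} serves to bound all feasible trajectories. By Osgood's classical criterion, the weaker condition $\int^\infty dk/(\phi(k)-\sigma k)^+=\infty$ does the same, and this is as far as such an argument can go. Beyond it, capital can become infinite in finite time. Explosive technologies appear in current work on automation \cite{FKX,Ord}. Control problems with blow-up have been studied with the blow-up time as the objective; see, e.g., \cite{LouWang}. We do not know of an existence criterion for the growth problem in this regime.

We show that what matters is how much the planner \textit{wants} to save. Let $R(y)$ be the saving prescribed at net income $y$ by the Keynes--Ramsey rule, which depends only on $\omega$. Our condition is
\[
\int^\infty\frac{dk}{R(\phi(k)-\sigma k)}=\infty .
\]
For continuous $\phi$ and concave $\omega$, with $\omega(0)=\omega(0+)$ possibly equal to $-\infty$, we prove the following.
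\begin{itemize}
\item The condition guarantees a global solution (Theorem~\ref{T1}).
\item If $\omega$ satisfies a tail condition (H) and $\phi$ is nondecreasing, the condition is also necessary for existence for all initial capitals (Corollary~\ref{C1}). Without monotonicity, an explicit threshold for the discounted horizon takes its place, under (H) and a proviso for the case $\omega(0)=-\infty$ (Theorem~\ref{T2}).
\item Without (H), we find all positive, continuous, nondecreasing $G$ for which the bound $\phi(k)\le\sigma k+G(k)$ can replace \eqref{linear} (Theorem~\ref{T3}). We also find all utilities for which no bound is needed (Corollary~\ref{C2}). The exponential utility is one of them.
\item For $\phi(k)=Ak^\alpha$ and $\omega(c)=c^\beta$ with $0<\beta\le1$, we decide existence for all $\alpha>0$ and all other parameters (Theorem~\ref{T4}). The case $\alpha\le1$ is \cite[Theorem~4.1]{Huong}.
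\end{itemize}

Several ideas are borrowed. The bliss level, the saving rule, and the use of capital as the independent variable come from \cite{Ramsey}. Slowing down a trajectory by a change of time is a standard device for noncoercive variational problems; see \cite{CF,BM}. There it bounds velocities or controls, while here it bounds the state. In the critical case of Theorem~\ref{T4} we compare the problem with a scale invariant limit problem, following the strategy of Brezis and Nirenberg~\cite{BN}.

Section~\ref{S2} sets up the model and the saving function. General problems are treated in Section~\ref{S3} and power functions in Section~\ref{S4}. Section~\ref{S5} examines the assumptions and lists two open questions.

\section{Preliminaries}\label{S2}

We write $\R_+=[0,\infty)$ and $x^\pm=\max\{\pm x,0\}$, and we put $1/0=+\infty$. The following assumptions are in force throughout the paper:

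\smallskip
\textit{The function $\phi:\R_+\to\R_+$ is continuous. The function $\omega$ is real valued and concave on $(0,\infty)$, and $\omega(0)=\lim_{c\downarrow0}\omega(c)\in[-\infty,\infty)$.}

\subsection{The Optimal Economic Growth Model}

Let $T>0$, $\lambda\ge0$, $\sigma>0$, and $k_0>0$. After a shift of the initial time to $0$, the problem of \cite{Huong} is to maximize $\int_0^T\omega((1-s)\phi(k))e^{-\lambda t}dt$ over absolutely continuous $k\ge0$ and measurable $s:[0,T]\to[0,1]$ such that $\dot k=s\phi(k)-\sigma k$ and $k(0)=k_0$. Put
\[
g(k)=\phi(k)-\sigma k,\qquad D=\int_0^Te^{-\lambda t}dt .
\]
Note that $D\le T$ and $\lambda D<1$. In terms of the consumption $c=(1-s)\phi(k)$, the problem reads
\begin{equation}\tag{$GP$}
\begin{gathered}
\text{Maximize }\ I(k,c)=\int_0^T\omega(c(t))e^{-\lambda t}dt\\
\text{subject to }\ \dot k=g(k)-c,\quad 0\le c\le\phi(k)\ \text{ a.e.},\quad k(0)=k_0 .
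\end{gathered}
\end{equation}
Each feasible trajectory is bounded and Lipschitz, and satisfies $k(t)\ge k_0e^{-\sigma T}$. Hence $I(k,c)\in[-\infty,\infty)$. A \textit{global solution} is a feasible process at which $I$ attains its supremum.

Two kinds of motion will be used. If $g(K)\ge0$, a process can \textit{rest} at $K$ by consuming $g(K)$. Next, let $v$ be a Borel function on $[x_0,x_1]$ with $0\le v\le g$ and $1/v$ integrable. The inverse of $x\mapsto\int_{x_0}^xd\xi/v(\xi)$ is a Lipschitz solution of $\dot k=v(k)$, which spends zero time in any null set of levels. With $c=g(k)-v(k)$ it satisfies the constraints, and we say that it \textit{follows the feedback} $v$.

The next two lemmas are standard. For $N\ge k_0$, let $(GP_N)$ be $(GP)$ with the extra constraint $k\le N$.

\begin{lemma}\label{Lcomp}
Each problem $(GP_N)$ has a global solution. Thus $(GP)$ has one whenever it has a maximizing sequence with uniformly bounded trajectories.
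\end{lemma}
\begin{proof}
The choice $s=0$ is feasible for $(GP_N)$. Along a maximizing sequence, $0\le c_n\le\bar c:=\max_{[0,N]}\phi$ and the $k_n$ are equi-Lipschitz. For a subsequence, $k_n\to k$ uniformly and $c_n\to c$ weakly in $L^2$. Since $\phi(k_n)\to\phi(k)$ uniformly, $(k,c)$ is feasible. On $\{c\in L^2:0\le c\le\bar c\}$, the superlevel sets of $I$ are convex, and they are closed by Fatou's lemma. So they are weakly closed, and $(k,c)$ is optimal.
\end{proof}

\begin{lemma}\label{Lchain}
Let $k$ be a Lipschitz map of $[t_1,t_2]\subset\R_+$ into a compact interval $X$. Let $\psi$ be an integrable Borel function on $X$ such that $|\psi(k)|\dot k^+$ is bounded. Then $\psi(k)\dot k$ is integrable, and
\[
\int_{t_1}^t\psi(k)\dot k\,d\tau=\int_{k(t_1)}^{k(t)}\psi\,dx\quad(t_1\le t\le t_2),\qquad
\Big|\int_{t_1}^{t_2}e^{-\lambda t}\psi(k)\dot k\,dt\Big|\le\int_X|\psi|\,dx .
\]
\end{lemma}
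\begin{proof}
For bounded $\psi$ the identity is the usual change of variables. Applied to $\psi_n=\min\{|\psi|,n\}$, it gives $\int\psi_n(k)\dot k^-\le\int|\psi(k)|\dot k^++\int_X|\psi|$. This proves integrability, and the identity follows by truncation. The inequality follows from the identity and the second mean value theorem.
\end{proof}

We also recall that $\dot k=0$ a.e.\ on the preimage under $k$ of a null set.

\subsection{The Keynes--Ramsey Saving Function}

Let $B=\sup\omega$ be the \textit{bliss level}. We say that $\omega$ is of \textit{type I} if $B=\infty$, of \textit{type II} if $B$ is attained, and of \textit{type III} otherwise. If $B<\infty$, we put $h=B-\omega\ge0$. Then $(GP)$ amounts to minimizing the \textit{loss}
\[
\mathcal L(k,c)=\int_0^Th(c(t))e^{-\lambda t}dt .
\]
For type III, the function $h$ is positive, convex, and strictly decreasing to $0$.

Ramsey's rule \cite{Ramsey} says that saving times marginal utility should equal the distance from bliss. For $y\in\R$ and $\eta\ge0$, we accordingly define
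\begin{equation}\label{defR}
R(y,\eta)=\sup\big\{v\in(0,y):\ \omega(y-v)+v\,\omega'_+(y-v)<B-\eta\big\},\qquad R(y)=R(y,0),
\end{equation}
where $\omega'_+$ is the right derivative and $\sup\emptyset=0$. Thus $0\le R(y,\eta)\le y^+$, and $R(y)=y^+$ for type I. If $B<\infty$, we also put
\[
Q(y,\eta)=\inf_{0<v\le y}\frac{h(y-v)-\eta}{v}\quad(y>0),\qquad Q(y,\eta)=0\quad(y\le0),\qquad Q(y)=Q(y,0).
\]
For $y>0$, the number $Q(y)$ is the least loss per unit of accumulated capital at net income $y$. Writing $v=\theta y$ shows that $Q$ is upper semicontinuous on $\{y>0\}$, so it is Borel.

\begin{lemma}\label{LR}
\begin{enumerate}
\item[\rm(a)] The function $R$ is lower semicontinuous.
\item[\rm(b)] If $B<\infty$ and $y>0$, then $v\mapsto(h(y-v)-\eta)/v$, $v\in(0,y]$, is nonincreasing for $v\le R(y,\eta)$ and nondecreasing for $v\ge R(y,\eta)$.
\item[\rm(c)] Let $\omega$ be of type II and $\hat c=\sup\{c:\omega(c)=B\}$. If $\hat c=\infty$, then $R$ is bounded. Otherwise $R(y)=y-\hat c$ and $Q(y)=0$ for $y>\hat c$.
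\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell_c(y)=\omega(c)+(y-c)\omega'_+(c)$. By concavity, for $y>0$ we have $\ell_c(y)\ge\omega(y)$, and $\ell_c(y)$ is nonincreasing in $c\in(0,y)$.

(a) The function $R$ is the supremum over $c>0$ of $(y-c)^+$ times the indicator of the open set $\{(y,\eta):\ell_c(y)<B-\eta\}$.

(b) The function is locally Lipschitz on $(0,y)$ and continuous at $y$ in the extended sense. Its derivative is $(\ell_{y-v}(y)-B+\eta)/v^2$ a.e., which has the required signs.

(c) If $\hat c=\infty$, then $\ell_c(y)\ge\omega(y)=B$ for large $y$, so $R(y)=0$ there. Now let $\hat c<y$. For $\hat c<c<y$ we have $\ell_c(y)\le\omega(c)<B$. For $0<c<\hat c$ we have $\ell_c(y)\ge\ell_c(\hat c)\ge B$. Hence $R(y)=y-\hat c$. Finally, $Q(y)=0$ because $h(\hat c)=0$.
\end{proof}

For type III, put $p(y)=\omega'_+(y)$ and $m(y)=Q(y)/h(y)$ if $y>0$, and $p(0)=m(0)=0$.

\begin{lemma}\label{LQ}
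Let $\omega$ be of type III, $y>0$, and $0\le\eta<h(y)$.
\begin{enumerate}
\item[\rm(a)] The infimum defining $Q(y,\eta)$ is attained at $v=R(y,\eta)>0$, and
\[0<p(y)\le Q(y,\eta)\le Q(y)\le 2h(y/2)/y .\]
\item[\rm(b)] For all $c\ge0$, one has $h(c)\ge h(y)+p(y)(y-c)$ and $h(c)\ge\eta+Q(y,\eta)(y-c)$.
\item[\rm(c)] If $0\le\eta'\le\eta\le(1-\delta)h(y)$ with $\delta\in(0,1]$, then
\[
\frac1{R(y,\eta)}\le\frac{m(y)}\delta,\qquad 0\le Q(y,\eta')-Q(y,\eta)\le(\eta-\eta')\frac{m(y)}\delta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The quotient $(h(y-v)-\eta)/v$ tends to $+\infty$ as $v\downarrow0$, so Lemma~\ref{LR}(b) gives the first claim. The first inequality in (b) is the convexity of $h$, and it implies $Q(y,\eta)\ge p(y)$. Taking $v=y/2$ completes (a). The second inequality in (b) holds by definition if $c<y$. If $c\ge y$, it follows from the first one and $Q(y,\eta)\ge p(y)$.

For (c), let $v=R(y,\eta)$. Then $1/v=Q(y,\eta)/(h(y-v)-\eta)\le Q(y)/(\delta h(y))$. Using the same $v$ in the definition of $Q(y,\eta')$ gives $Q(y,\eta')\le Q(y,\eta)+(\eta-\eta')/v$.
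\end{proof}

\section{General Optimal Economic Growth Problems}\label{S3}

For $k>0$, let
\[
\Theta(k)=\int_k^\infty\frac{dx}{R(g(x))}\in(0,\infty].
\]
The condition that replaces \eqref{linear} is
\begin{itemize}
\item[(KR)] $\Theta(k)=\infty$ for every $k>0$.
\end{itemize}

\begin{theorem}\label{T1}
If $T<\Theta(k_0)$, then $(GP)$ has a global solution. In particular, under {\rm(KR)} it has a global solution for all $k_0$, $T$, and $\lambda$.
\end{theorem}
\begin{proof}
By monotone convergence, there are $\varepsilon>0$ and $N>k_0$ such that the function $v=R\circ g+\varepsilon$ satisfies $\int_{k_0}^Ndx/v(x)>T$. Call a feasible process \textit{slow} if $\dot k\le v(k)$ a.e. For a slow process, Lemma~\ref{Lchain} gives $\int_{k_0}^{k(t)}dx/v(x)\le t$, so $k<N$. By Lemma~\ref{Lcomp}, it suffices to find, for each feasible $(k,c)$, a slow process that is at least as good.

If $B=\infty$, every feasible process is slow. Let $B<\infty$, and put
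\[
\kappa(t)=\max\Big\{1,\frac{\dot k(t)}{v(k(t))}\Big\},\qquad \tau(t)=\int_0^t\kappa(t')\,dt' .
\]
The map $\tau$ is bi-Lipschitz, and $\tau(t)\ge t$. Define $(\tilde k,\tilde c)$ on $[0,\tau(T)]$ by
\[
\tilde k(\tau(t))=k(t),\qquad \tilde c(\tau(t))=g(k(t))-\dot k(t)/\kappa(t).
\]
Then $\tilde k'=g(\tilde k)-\tilde c\le v(\tilde k)$ a.e. Where $\kappa=1$, we have $\tilde c\circ\tau=c$. Where $\kappa>1$, we have
\[
R(g(k))<v(k)<\dot k\le g(k),\qquad \tilde c\circ\tau=g(k)-v(k)\in[0,\phi(k)],
\]
and Lemma~\ref{LR}(b) gives $h(\tilde c\circ\tau)/v(k)\le h(c)/\dot k$. In both cases $\kappa\,h(\tilde c\circ\tau)\le h(c)$. The restriction of $(\tilde k,\tilde c)$ to $[0,T]$ is therefore feasible and slow. Since $h\ge0$, its loss is at most
\[
\int_0^{\tau(T)}h(\tilde c)e^{-\lambda\tau}d\tau=\int_0^T\kappa\,h(\tilde c\circ\tau)e^{-\lambda\tau(t)}dt\le\mathcal L(k,c).\qedhere
\]
\end{proof}

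Since $R\circ g\le\phi$, condition \eqref{linear} implies (KR). So Theorem~\ref{T1} contains \cite[Theorems~3.1 and~3.2]{Huong}.

For the converse we use the following tail condition, which Proposition~\ref{PH} verifies for the usual utilities:
\begin{itemize}
\item[(H)] If $\omega$ is of type III, then $\displaystyle\limsup_{y\to\infty}h(y-R(y))/h(y)<\infty$.
\end{itemize}
We define a number $\Lambda\in[0,\infty]$, which depends only on $g$ and $\omega$. If (KR) holds, let $\Lambda=\infty$. If (KR) fails and $B=\infty$, let $\Lambda=0$. If (KR) fails and $B<\infty$, let
\begin{equation}\label{defL}
\Lambda=\limsup_{k\to\infty}\frac{W(k)}{h(g(k))},\qquad W(k)=\int_k^\infty Q(g(x))\,dx,
\end{equation}
where a quotient with zero denominator is read as $+\infty$. The quotient compares the loss of climbing from $k$ to infinity with the loss per unit time of resting at $k$.

\begin{theorem}\label{T2}
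Suppose that {\rm(H)} holds, and that $\omega(0)>-\infty$ or $\liminf_{k\to\infty}g(k)>0$.
\begin{enumerate}
\item[\rm(a)] If $D<\Lambda$, then $(GP)$ has a global solution for every $k_0>0$.
\item[\rm(b)] If $D>\Lambda$, then for every sufficiently large $k_0$ it has no global solution.
\end{enumerate}
For type III, {\rm(H)} can be replaced by the assumption that $g>0$ on a half-line over which $m\circ g$ is integrable.
\end{theorem}
\begin{proof}
By Theorem~\ref{T1}, we may assume that $\Theta(k_1)<\infty$ for some $k_1>0$, which we are free to enlarge. Since $R(y)\le y^+$, the function $g$ is a.e.\ positive and unbounded on $[k_1,\infty)$. By the hypotheses, we may also assume that $g\ge y_0$ there, where $y_0\ge0$ and $\omega(y_0)>-\infty$. Note that $\Theta(k)\to0$ as $k\to\infty$.

\smallskip
\textit{Type I.} Here $\Lambda=0$. Let $k_0\ge k_1$ satisfy $\Theta(k_0)<T$, and choose $\varepsilon\in(0,1)$ with $T':=\Theta(k_0)/(1-\varepsilon)<T$. Follow the feedback $(1-\varepsilon)g$ up to a level $K$, and then rest. The utility is at least $\omega(\varepsilon y_0)>-\infty$ throughout, and it equals $\omega(g(K))$ on $[T',T]$. Since $g(K)$ can be arbitrarily large, $\sup I=+\infty$. So there is no solution.

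\smallskip
\textit{Type II.} As (KR) fails, $R$ is unbounded, so $\hat c<\infty$. Suppose first that $g(K)=\hat c$ for arbitrarily large $K$, so that $\Lambda=\infty$. Fix such a $K\ge k_0$. A process that reaches $K$ can rest there with no further loss. Hence any solution of $(GP_K)$ solves $(GP)$.

Otherwise we may assume that $g>\hat c$ on $[k_1,\infty)$. Then $\Lambda=0$, and $\Theta'=-1/(g-\hat c)$ on this half-line. Let $k_0\ge k_1e^{\sigma T}$ satisfy $\Theta(k_0)<T$, and suppose that $(k,c)$ is a solution. Its loss is finite, because resting at $k_0$ has finite loss. Let $t_1$ be the least $t\in[0,T]$ such that $h(c)=0$ a.e.\ on $[t,T]$. Then $c\le\hat c$ a.e.\ on $[t_1,T]$, whence
\[
\Theta(k(t_1))\ge\Theta(k(T))+T-t_1>T-t_1 .
\]
So $t_1>0$, and $\Theta(k(t_2))>T-t_2$ for some $t_2\in(0,t_1)$. The feedback $g-\hat c$ can thus be followed on all of $[t_2,T]$. It has zero loss there, whereas $(k,c)$ has positive loss on $[t_2,t_1]$. This contradicts optimality.

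\smallskip
\textit{Type III.} By Lemma~\ref{LQ}(a), for $y>0$,
\[
m(y)R(y)=\frac{h(y-R(y))}{h(y)}\le y\,m(y)\le\frac{2h(y/2)}{h(y)} .
\]
The last expression is bounded on bounded subsets of $[y_0,\infty)$. So (H) makes $mR$ bounded on $[y_0,\infty)$, and
\begin{equation}\label{mint}
\int_{k_1}^\infty m(g(x))\,dx<\infty .
\end{equation}
This is the only use of (H), which accounts for the last assertion of the theorem.

Consider an arc of a feasible process on which $k\ge k_1$. There $m(g(k))\dot k^+\le g(k)m(g(k))$ is bounded. Hence Lemma~\ref{Lchain} applies to every Borel $\psi$ with $|\psi|\le C\,m\circ g$, and in particular to $Q\circ g\le h(y_0)\,m\circ g$. Moreover, a.e.\ on the arc,
\begin{align}
h(c)&\ge h(g(k))+p(g(k))\,\dot k,\label{in1}\\
h(c)&\ge\eta+Q(g(k),\eta)\,\dot k\qquad\text{for all }\eta\in[0,h(g(k))).\label{in2}
\end{align}
Where $g(k)>0$, this is Lemma~\ref{LQ}(b). The zeros of $g$ in $[k_1,\infty)$ form a null set, so $\dot k=c=0$ a.e.\ where $g(k)=0$, and the inequalities hold there too.

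\smallskip
\textit{Proof of {\rm(a)} for type III.} Put
\[
P(x)=\int_x^\infty\frac{Q-p}{h}(g(\xi))\,d\xi .
\]
The integrand lies between $0$ and $m\circ g$, so $P\ge0$ and $P(x)\to0$ as $x\to\infty$. Since $D<\Lambda$, there are $N_0>K\ge\max\{k_0,k_1\}$ with
\begin{equation}\label{choiceK}
e^{\lambda P(K)}D\,h(g(K))<\int_K^{N_0}Q(g(x))\,dx .
\end{equation}
If every feasible process has infinite loss, all of them are solutions. Otherwise, for each large $N$, the problem $(GP_N)$ has a solution $(k,c)$ with finite loss. We claim that $k<N_0$. In view of Lemma~\ref{Lcomp}, this proves (a).

If the claim fails, there are $t_1<t_2$ with $k(t_1)=K$, $k(t_2)=N_0$, and $k\ge K$ on $[t_1,t_2]$. Let
\[
Z(t)=\int_t^Th(c(\tau))e^{-\lambda(\tau-t)}d\tau .
\]
Resting from time $t\in[t_1,t_2]$ onward is feasible for $(GP_N)$, so $Z(t)\le D\,h(g(k(t)))$. Thus $\theta:=\lambda Z/h(g(k))\in[0,1]$ on $[t_1,t_2]$. Adding $\theta$ times \eqref{in1} to $1-\theta$ times \eqref{in2} with $\eta=0$, we get
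\[
h(c)\ge\lambda Z+Q(g(k))\dot k+\lambda Z\,\frac{d}{dt}P(k).
\]
Since $\dot Z=\lambda Z-h(c)$, this means that
\[
\frac d{dt}\big(Ze^{\lambda P(k)}\big)\le-e^{\lambda P(k)}Q(g(k))\,\dot k .
\]
Integrating over $[t_1,t_2]$ and using $Z(t_2)\ge0$ and $P\ge0$, we obtain
\[
e^{\lambda P(K)}D\,h(g(K))\ge e^{\lambda P(K)}Z(t_1)\ge\int_K^{N_0}e^{\lambda P(x)}Q(g(x))\,dx\ge\int_K^{N_0}Q(g(x))\,dx .
\]
This contradicts \eqref{choiceK}.

\smallskip
\textit{Proof of {\rm(b)} for type III.} Choose $L$ and $\delta\in(0,1)$ with $\Lambda<(1-\delta)L<L<D$. Enlarge $k_1$ so that
\begin{equation}\label{tail}
\frac WL\le(1-\delta)\,h\circ g\ \text{ on }[k_1,\infty),\qquad
\varepsilon:=\frac1\delta\int_{k_1}^\infty m(g(x))\,dx<\frac{D-L}2 .
\end{equation}
Then $\lambda L<1$, $\lambda\varepsilon<1$, and $\varepsilon<T$. The continuous functions $V$ on $[k_1,\infty)$ with $0\le V\le W$ form a complete metric space under the supremum distance. By \eqref{tail} and Lemma~\ref{LQ}, the operator
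\[
(\Gamma V)(x)=\int_x^\infty Q(g(\xi),\lambda V(\xi))\,d\xi
\]
maps this space into itself and has Lipschitz constant at most $\lambda\varepsilon$. Let $V$ be its fixed point, and put $\pi(x)=Q(g(x),\lambda V(x))$. Since $\pi>0$ a.e., $V$ is positive and decreasing.

Let $k_0\ge k_1e^{\sigma T}$. Every feasible trajectory then stays in $[k_1,\infty)$, and Lemma~\ref{Lchain} gives
\begin{equation}\label{ident}
\int_0^te^{-\lambda\tau}\big(\lambda V(k)+\pi(k)\dot k\big)d\tau=V(k_0)-e^{-\lambda t}V(k(t)).
\end{equation}
We show that $\inf\mathcal L\le V(k_0)$, while every feasible process has $\mathcal L>V(k_0)$.

Follow the feedback $R(g(x),\lambda V(x))$ up to a level $K$, and then rest. By Lemma~\ref{LQ}(c), the level $K$ is reached by time $\varepsilon<T$. Until then, $h(c)=\lambda V(k)+\pi(k)\dot k$ a.e., by Lemma~\ref{LQ}(a). By \eqref{ident}, the loss is at most $V(k_0)+D\,h(g(K))$. As $g$ is unbounded, $\inf\mathcal L\le V(k_0)$.

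Now let $(k,c)$ be any feasible process, and let $K=k(t_1)$ be the maximum of $k$. Put
\[
\bar\eta=V(K)/L,\qquad\gamma=\bar\eta-\lambda V(K)\in(0,\bar\eta].
\]
For $x\in[k_1,K]$, both $\bar\eta$ and $\lambda V(x)+\gamma$ are at most $V(x)/L\le(1-\delta)h(g(x))$. On $[0,t_1]$, we apply \eqref{in2} with $\eta=\lambda V(k)+\gamma$ and get
\[
h(c)\ge\lambda V(k)+\pi(k)\dot k+\gamma-\psi_1(k)\dot k,\qquad \psi_1(x)=\pi(x)-Q(g(x),\lambda V(x)+\gamma).
\]
On $[t_1,T]$, we multiply \eqref{in1} by $\bar\eta/h(g(k))\le1$ and get
\[
h(c)\ge\bar\eta+\psi_2(k)\dot k,\qquad\psi_2(x)=\bar\eta\,p(g(x))/h(g(x)).
\]
By Lemma~\ref{LQ}, $0\le\psi_i\le(\bar\eta/\delta)\,m\circ g$ on $[k_1,K]$. So, by Lemma~\ref{Lchain}, the discounted integral of each term $\psi_i(k)\dot k$ has absolute value at most $\bar\eta\varepsilon$. Using \eqref{ident} and $e^{-\lambda t_1}+\lambda\int_0^{t_1}e^{-\lambda t}dt=1$, we conclude that
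\begin{align*}
\mathcal L(k,c)&\ge V(k_0)-e^{-\lambda t_1}V(K)+\gamma\int_0^{t_1}e^{-\lambda t}dt+\bar\eta\int_{t_1}^Te^{-\lambda t}dt-2\bar\eta\varepsilon\\
&=V(k_0)+\bar\eta\,(D-L-2\varepsilon)>V(k_0).\qedhere
\end{align*}
\end{proof}

When more capital never yields less output, only the values $0$ and $\infty$ occur for $\Lambda$ under (H), and (KR) is exact.

\begin{corollary}\label{C1}
Suppose that $\phi$ is nondecreasing and {\rm(H)} holds. Fix $T>0$ and $\lambda\ge0$. Then $(GP)$ has a global solution for every $k_0>0$ if and only if {\rm(KR)} holds.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{T1}. Suppose that (KR) fails. Then $\int^\infty dx/\phi(x)<\infty$, so $k/\phi(k)\le2\int_{k/2}^kdx/\phi(x)\to0$ and $g(k)\to\infty$. By Theorem~\ref{T2}(b), it suffices to show that $\Lambda=0$. For types I and II, this follows from the definition of $\Lambda$ and Lemma~\ref{LR}(c).

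For type III, fix a large $k$ and put $g_*(x)=\min_{[k,x]}g$ for $x\ge k$. Since $\phi$ is nondecreasing, $g_*$ is Lipschitz with constant $\sigma$. It is locally constant where $g_*<g$. As $p/h\le m$, it follows that
\[
\ln\frac{h(g(x))}{h(g(k))}\le\ln\frac{h(g_*(x))}{h(g(k))}=\int_k^x\frac ph(g_*)\,|g_*'|\,d\xi\le\sigma\varepsilon(k),\qquad \varepsilon(k):=\int_k^\infty m(g(\xi))\,d\xi .
\]
Since $Q=mh$, we get $W(k)/h(g(k))\le\varepsilon(k)e^{\sigma\varepsilon(k)}$. This tends to $0$ by \eqref{mint}.
\end{proof}

Condition \eqref{linear} says that $g$ has an affine majorant. The next theorem identifies the nondecreasing majorants that can be used instead. It does not require (H). Put $R^*(y)=\sup_{z\le y}R(z)$.

\begin{theorem}\label{T3}
Fix $\omega$, $\sigma$, $T$, and $\lambda$. For a continuous nondecreasing function $G:\R_+\to(0,\infty)$, the following are equivalent:
\begin{enumerate}
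\item[\rm(a)] $(GP)$ has a global solution for every $k_0>0$ and every continuous $\phi$ such that $0\le\phi(k)\le\sigma k+G(k)$ on $\R_+$;
\item[\rm(b)] $\displaystyle\int_0^\infty\frac{dx}{1+R^*(G(x))}=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
If (b) holds, every such $\phi$ satisfies (KR), and (a) follows from Theorem~\ref{T1}.

Suppose that (b) fails. Then $R$ is unbounded, $G(x)\to\infty$, and $\int^\infty dx/G(x)<\infty$. For types I and II, $y-R(y)$ is constant for large $y$. So $\phi(k)=\sigma k+G(k)$ violates (KR), and (a) fails by Corollary~\ref{C1}.

Let $\omega$ be of type III. The function $1/Q(y)=\sup_{c>0}(y-c)/h(c)$ is finite and convex on $(0,\infty)$, so $m$ is continuous there. Also $m(y)\ge1/R(y)\ge1/y$. Hence, for each integer $n\ge0$, the function $m$ has a least minimizer $y_n$ on $(0,G(n)]$. The sequence $(y_n)$ is nondecreasing. We claim that
\begin{equation}\label{myn}
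m(y_n)\le4/R^*(G(n)).
\end{equation}
Indeed, let $0<z\le G(n)$, $v=R(z)$, and $y=z-v/2$. By Lemma~\ref{LQ}, $h(y)\ge Q(z)v/2=h(z-v)/2$. Using $v/2$ in the definition of $Q(y)$ gives $Q(y)\le2h(z-v)/v$. Thus $m(y_n)\le m(y)\le4/R(z)$, which proves \eqref{myn}. Since (b) fails, $\sum_nm(y_n)<\infty$.

For $n\ge1$, choose $\delta_n\in(0,1)$ with $\delta_n\max_{[y_{n-1},y_n]}m\le2^{-n}$. Let $g$ be the continuous function that equals $y_0$ on $[0,1]$, equals $y_n$ on $[n+\delta_n,n+1]$, and is affine on each $[n,n+\delta_n]$. Then $0<y_0\le g\le G$ and $m\circ g$ is integrable, so (KR) fails. As $g$ is nondecreasing, $W(k)\le h(g(k))\int_k^\infty m(g(x))\,dx$, and therefore $\Lambda=0$. By Theorem~\ref{T2}(b) and the last assertion of that theorem, (a) fails for $\phi(k)=\sigma k+g(k)$.
\end{proof}

\begin{corollary}\label{C2}
Fix $\omega$, $\sigma$, $T$, and $\lambda$. Then $(GP)$ has a global solution for every continuous $\phi\ge0$ and every $k_0>0$ if and only if $B<\infty$ and there is $M>0$ such that
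\[
B-\omega(c)\le M\omega'_+(c)\qquad\text{for all }c>0 .
\]
\end{corollary}
\begin{proof}
If the inequality holds, then $R\le M$ by \eqref{defR}, and Theorem~\ref{T1} applies to every $\phi$. If it holds for no $M$, then \eqref{defR} shows that $R$ is unbounded. We can then choose $G$ with $R^*(G(n))\ge n^2$ for all $n$ and apply Theorem~\ref{T3}.
\end{proof}

\begin{remark}
Let $\phi(k)=Ak^\alpha$ with $A,\alpha>0$. The utilities below satisfy (H), trivially in the first row and by Proposition~\ref{PH} in the others. Solving Ramsey's rule for $R$ and applying Corollary~\ref{C1}, we obtain the following table for any fixed $T$ and $\lambda$.
\begin{center}
\begin{tabular}{l|l|l}
$\omega(c)$ & $R(y)$ for large $y$ & Solvable for all $k_0$\\ \hline
$\ln c$, or $c^\beta$ with $0<\beta\le1$ & $y$ & iff $\alpha\le1$\\
$-c^{1-\theta}$, $\theta>1$ & $y/\theta$ & iff $\alpha\le1$\\
$-\exp(-c^\gamma)$, $0<\gamma<1$ & $\sim y^{1-\gamma}/\gamma$ & iff $\alpha\le1/(1-\gamma)$\\
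$-e^{-c}$ & $1$ & for all $\alpha$
\end{tabular}
\end{center}
Condition \eqref{linear} and Osgood's condition both stop at $\alpha=1$.
\end{remark}

\section{Typical Optimal Economic Growth Problems}\label{S4}

In this section
\[
\phi(k)=Ak^\alpha,\qquad\omega(c)=c^\beta,\qquad A>0,\quad\alpha>0,\quad0<\beta\le1 .
\]
This family contains the Cobb--Douglas and AK models ($\alpha\le1$) and the models with increasing returns to capital ($\alpha>1$). If $\alpha>1$ and $Ak_0^{\alpha-1}>\sigma$, we put
\[
a=(\alpha-1)\sigma,\qquad r_0=\frac{\sigma}{Ak_0^{\alpha-1}-\sigma},\qquad T^*=\frac{\ln(1+r_0)}a .
\]
A direct integration gives $T^*=\Theta(k_0)$. It is the time at which capital blows up under full saving.

\begin{theorem}\label{T4}
If $\alpha\le1$ or $Ak_0^{\alpha-1}\le\sigma$, then $(GP)$ has a global solution. Otherwise it has a global solution if and only if one of the following holds:
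\begin{enumerate}
\item[\rm(a)] $T<T^*$;
\item[\rm(b)] $T=T^*$ and $\alpha(1-\beta)>1$;
\item[\rm(c)] $T=T^*$, $\alpha(1-\beta)=1$, and
\begin{equation}\label{mass}
(\alpha-1)\int_0^{r_0}\frac{(1+r)^{\alpha\lambda/a}-1}{r^\alpha}\,dr>r_0^{1-\alpha}.
\end{equation}
\end{enumerate}
\end{theorem}

The integral in \eqref{mass} may be infinite. For $\alpha\ge2$, the inequality holds exactly when $\lambda>0$. For $1<\alpha<2$, it holds exactly when $\lambda$ exceeds a positive threshold.

\begin{proof}
If $\alpha\le1$ or $Ak_0^{\alpha-1}\le\sigma$, then $\Theta(k_0)=\infty$. These cases and (a) are covered by Theorem~\ref{T1}. If $T>T^*$, the argument for type I in the proof of Theorem~\ref{T2}, with $k_1=k_0$, gives $\sup I=\infty$. From now on, let $T=T^*$.

\smallskip
\textit{Step 1: a change of variables.} Put $r=e^{a(T-t)}-1\in[0,r_0]$, $z=(\sigma/A)(1+r)k^{1-\alpha}$, and $u=1-s$. The state equation becomes $dz/dr=1-u$ with $z(r_0)=r_0$. Hence
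\[
z=r+U(r),\qquad U(r)=\int_r^{r_0}u(x)\,dx .
\]
As $z$ is nondecreasing, a measurable $u:[0,r_0]\to[0,1]$ gives a feasible process exactly when $U(0)>0$. In that case $k^{\alpha-1}\le\sigma(1+r_0)/(AU(0))$. By Lemma~\ref{Lcomp}, a solution exists unless $U_n(0)\to0$ along every maximizing sequence. Up to a positive constant factor, the objective is
\[
J(u)=\int_0^{r_0}\frac{w(r)\,u^\beta}{(r+U)^q}\,dr,\qquad q=\frac{\alpha\beta}{\alpha-1},\qquad w(r)=(1+r)^{q-1+\lambda/a}.
\]

If $\alpha(1-\beta)<1$, then $q>1$. The indicator of $[0,\delta]$ gives $J\ge\delta^{1-q}$, so $\sup J=\infty$. If $\alpha(1-\beta)>1$, then $q<1$. In this case $U_n(0)\to0$ implies $J(u_n)\le\int_0^{r_0}wu_n^\beta r^{-q}dr\to0$, by dominated convergence. As $\sup J>0$, a solution exists.

It remains to treat $q=1$. Then $\beta=1-1/\alpha$ and $w=(1+r)^{\lambda/a}\ge1$.

\smallskip
\textit{Step 2: the limit problem.} For measurable $u:(0,\infty)\to[0,1]$ with $0<\int u<\infty$, put
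\[
U(r)=\int_r^\infty u(x)\,dx,\qquad J_0(u)=\int_0^\infty\frac{u^\beta}{r+U}\,dr .
\]
On the interval $\{U>0\}$, the function $\xi=r/(r+U)$ increases from $0$ to $1$, with $\xi'=(1-\xi+\xi u)/(r+U)$. For $0<\xi<1$, let
\[
f(\xi)=\max_{0\le x\le1}\frac{x^\beta}{1-\xi+\xi x}\le\xi^{-\beta}(1-\xi)^{\beta-1}.
\]
The unique maximizer is $x=\min\{1,(\alpha-1)(1-\xi)/\xi\}$. Since $u^\beta/(r+U)\le f(\xi)\xi'$, we get
\[
J_0(u)\le S:=\int_0^1f(\xi)\,d\xi<\infty ,
\]
with equality if and only if $u=\min\{1,(\alpha-1)U/r\}$ a.e.\ on $\{U>0\}$. This relation is satisfied by
\[
u_\delta(r)=\min\{1,(\delta/r)^\alpha\},\qquad\delta>0,
\]
for which $U_\delta(r)=\delta U_1(r/\delta)$, and $U_\delta(r)=\delta^\alpha r^{1-\alpha}/(\alpha-1)$ when $r\ge\delta$. On the other hand, the relation makes $r^{\alpha-1}U$ nondecreasing on $\{U>0\}$, so that $U$ never vanishes. Thus $J_0(u)<S$ whenever $u$ has bounded support.

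Restricting $u_\delta$ to $[0,r_0]$ only decreases $U$, so
\[
\sup J\ge\lim_{\delta\to0}\int_0^{r_0/\delta}\frac{u_1^\beta}{r+U_1}\,dr=S .
\]
For feasible $u$ and $0<\varepsilon<r_0$, we also have $J(u)\le w(\varepsilon)S+\varepsilon^{-1}\int_\varepsilon^{r_0}wu^\beta dr$. So $U_n(0)\to0$ implies $\limsup J(u_n)\le S$. Consequently, a solution exists if $\sup J>S$, and none exists if $J(u)<S$ for all feasible $u$. The latter is the case when $\lambda=0$, where \eqref{mass} fails. Assume from now on that $\lambda>0$.

\smallskip
\textit{Step 3: removing the weight.} Let $\rho:(0,r_0)\to(0,\infty)$ be a $C^1$ function with $\rho(0+)=0$ and $\rho'=(w\rho/r)^\alpha$. Suppose that $u(r)=\tilde u(\rho(r))\rho'(r)$, where $\tilde u$ vanishes outside the range of $\rho$. Then $U(r)=\tilde U(\rho(r))$ and $w\,(\rho')^{\beta-1}=r/\rho$. Regarding $r$ as a function of $\rho$, we obtain
\begin{equation}\label{transf}
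J(u)=\int\frac{\tilde u^\beta}{\rho+(\rho/r)\tilde U}\,d\rho ,
\end{equation}
where the integral is taken over the range of $\rho$.

\smallskip
\textit{Step 4: nonexistence when \eqref{mass} fails.} Define $\rho$ by
\[
\rho^{1-\alpha}=r^{1-\alpha}-(\alpha-1)\int_0^r\frac{w(x)^\alpha-1}{x^\alpha}\,dx .
\]
The right-hand side has derivative $(1-\alpha)(w/r)^\alpha<0$, tends to $\infty$ as $r\to0$, and is nonnegative at $r_0$. So $\rho$ is as in Step~3, with $\rho>r$ and $\rho'>1$. For any feasible $u$, the corresponding $\tilde u$ takes values in $[0,1]$, and \eqref{transf} gives $J(u)<J_0(\tilde u)\le S$. Hence there is no solution.

\smallskip
\textit{Step 5: existence when \eqref{mass} holds.} Now define $\rho$ by
\[
\rho^{1-\alpha}=(\alpha-1)\int_r^{r_0}\frac{w(x)^\alpha}{x^{\alpha}}\,dx .
\]
This function is as in Step~3, and it maps $(0,r_0)$ onto $(0,\infty)$. We have
\[
\rho^{1-\alpha}-w(r)^\alpha r^{1-\alpha}=(\alpha-1)\int_r^{r_0}\frac{w(x)^\alpha-w(r)^\alpha}{x^\alpha}\,dx-w(r)^\alpha r_0^{1-\alpha}.
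\]
By monotone convergence and \eqref{mass}, this is positive on some interval $(0,r_1]$ with $r_1<r_0$. Since $w^\alpha\ge w^{\alpha-1}$, it follows that $w\rho\le r$ on $(0,r_1]$.

Put $\rho_1=\rho(r_1)$, and take $\tilde u=u_\delta$ with $\delta\le\min\{\rho_1,r_1/w(r_0)\}$. Then
\[
u=\min\{(w\rho/r)^\alpha,(w\delta/r)^\alpha\}\le1,
\]
so $u$ is feasible. By \eqref{transf} and $J_0(u_\delta)=S$,
\[
J(u)-S=\int_0^\infty\frac{u_\delta^\beta\,U_\delta\,(1-\rho/r)}{(\rho+U_\delta)\big(\rho+(\rho/r)U_\delta\big)}\,d\rho .
\]
Below, $C_1,C_2,C_3$ are positive constants independent of $\delta$. On $(0,\rho_1)$ we have $1-\rho/r\ge1-1/w(r)\ge C_1r\ge C_1\rho$. So this interval contributes at least
\[
C_1\int_0^\delta\frac{\rho\,U_\delta}{(\rho+U_\delta)^2}\,d\rho=C_2\delta .
\]
On $(\rho_1,\infty)$ the integrand is at least
\[
-\frac{u_\delta^\beta U_\delta}{r_1\rho}=-\frac{\delta^{2\alpha-1}\rho^{1-2\alpha}}{(\alpha-1)r_1}.
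\]
Therefore $J(u)-S\ge C_2\delta-C_3\delta^{2\alpha-1}$. Since $\alpha>1$, this is positive for small $\delta$. By Step~2, a solution exists.
\end{proof}

\section{Further Discussions}\label{S5}

Corollary~\ref{C1} uses two assumptions that Theorem~\ref{T1} does not, namely (H) and the monotonicity of $\phi$. We show that the first is mild and that neither can be dropped.

\subsection{The tail condition on the utility function}

\begin{proposition}\label{PH}
A utility of type III satisfies {\rm(H)} in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $h(y/2)/h(y)$ is bounded for large $y$;
\item[\rm(b)] $h^\theta$ is convex on a half-line for some $\theta\in(0,1)$.
\end{enumerate}
In particular, {\rm(H)} holds if $\omega$ is of class $C^2$ and, for large $c$, the relative risk aversion $-c\omega''/\omega'$ is bounded or the absolute risk aversion $-\omega''/\omega'$ is nonincreasing.
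\end{proposition}
\begin{proof}
By Lemma~\ref{LQ}(a), $h(y-R(y))=R(y)Q(y)\le2h(y/2)$. This settles (a), and it shows that $y-R(y)\to\infty$. In case (b), let $y$ be large, $0<v<R(y)$, and $c=y-v$. Then $vp(c)<h(c)$, so the convexity of $h^\theta$ gives
\[
h(y)^\theta\ge h(c)^\theta\big(1-\theta vp(c)/h(c)\big)\ge(1-\theta)h(c)^\theta .
\]
Letting $v\uparrow R(y)$, we obtain (H).

If the relative risk aversion is at most $b$ for large $c$, then $\omega'(c/2)\le2^b\omega'(c)$ for large $c$, and integration gives (a). If the absolute risk aversion is nonincreasing on a half-line, then $\omega'$ is log-convex there. By H\"older's inequality, so is $h(c)=\int_0^\infty\omega'(c+x)\,dx$. This gives (b).
\end{proof}

\begin{remark}
Corollary~\ref{C1} is false without (H). Let $\omega=-h$, where $h(2^n)=2^{-n^2}$ for $n\ge0$, and $h$ is affine on $[0,2]$ and on each $[2^n,2^{n+1}]$. Then $h$ is convex, and for $n\ge1$,
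\[
R(2^n)\ge2^{n-1},\qquad \frac{Q(2^n)}{h(2^n)}\ge\frac{|h'_-(2^n)|}{h(2^n)}=\frac{2^{2n-1}-1}{2^{n-1}}\longrightarrow\infty .
\]
Let $g$ be continuous and nondecreasing, with $g=2^n$ on $[n,n+1-\delta_n]$ for $n\ge0$. Since $1/R\le m$ is locally bounded on $(0,\infty)$, condition (KR) fails if the $\delta_n\in(0,1/2)$ are small enough.

However, $h(c)\ge Q(g(k))\dot k^+$ along any feasible process. So climbing from $n$ to $n+1/2$ causes a loss of at least $\frac12e^{-\lambda T}Q(2^n)$. For large $n\ge k_0$, this exceeds $D\,h(2^n)$, which bounds the loss of resting at $n$. Hence a solution of $(GP_{n+1/2})$ solves $(GP)$. Thus a solution exists for all $k_0$, $T$, and $\lambda$.
\end{remark}

\subsection{Nonmonotone production functions}

Every value of $\Lambda$ occurs in Theorem~\ref{T2}. Take $\omega(c)=-1/c$, so that $R(y)=y/2$, $Q(y)=4/y^2$, and (H) holds. Let $g(k)$ be $k^2$ plus a sum of tent functions, where the $n$th tent has height $b_n\ge0$ and is supported in $[n-2^{-n},n+2^{-n}]$, $n\ge1$. Then (KR) fails and $W(k)\sim\frac43k^{-3}$. Hence
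\[
\Lambda=\tfrac43\limsup_{n\to\infty}b_n/n^3 .
\]
For $b_n=0$, there is no solution when $k_0$ is large. For $b_n=n^4$, there is a solution for all $k_0$, $T$, and $\lambda$. So monotonicity cannot be dropped from Corollary~\ref{C1}, and raising the production function can restore existence.

Two questions are not settled by our results.

\medskip
\noindent\textbf{Open question 1:} \textit{In Theorem~\ref{T2}, what decides existence in the borderline case $D=\Lambda$?}

\smallskip
\noindent\textbf{Open question 2:} \textit{Theorem~\ref{T3} is exact for classes of production functions, whether or not {\rm(H)} holds. Is there an explicit criterion for a single production function when {\rm(H)} fails?}

\end{document}
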